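# THE NEAREST POINT FORM OF DE PIERRO'S CONJECTURE CHARACTERIZES NONOBTUSE POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** When underrelaxed projections onto finitely many closed convex sets are applied cyclically, the limit depends on the relaxation parameter. Bauschke and Edwards proved for translates of regular subspaces that, as the parameter tends to zero, this limit tends to the least squares solution closest to the starting point. We ask which convex sets may take the place of the subspaces.

In Euclidean space, the conclusion holds for all finite lists of translates of a closed convex set if and only if that set is a polyhedron whose outer facet normals have pairwise nonpositive inner products. More generally, we obtain a necessary and sufficient condition for families of sets in Hilbert space, where each set may be used repeatedly. Here we assume that the sets have nonempty relative interior and that any finitely many of their parallel spaces are regular. For sets with a common point, we also find all possible positions of the limit. They form a half-ball centred at the nearest point, and each is attained by two translates of a compact convex set in $\mathbb R^3$.

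*2020 Mathematics Subject Classification.* Primary 47H09, 52A05; Secondary 52B11, 65K05, 90C25.

*Key words and phrases.* De Pierro's conjecture, least squares solution, nonobtuse polyhedron, projection, regularity, underrelaxation.

## 1. Introduction

We work in the following setting:

$$C_1,\dots,C_N\text{ are nonempty closed convex subsets of a real Hilbert space }X. \tag{1.1}$$

The projector onto $C_i$ is denoted by $P_{C_i}$. For $\lambda\in\,]0,1]$, put

$$Q_\lambda:=\big((1-\lambda)\operatorname{Id}+\lambda P_{C_N}\big)\cdots\big((1-\lambda)\operatorname{Id}+\lambda P_{C_1}\big),\qquad F_\lambda:=\operatorname{Fix}Q_\lambda. \tag{1.2}$$

The intersection and the set of *least squares solutions* are

$$D:=\bigcap_{i=1}^NC_i,\qquad \mathcal L:=\operatorname*{argmin}_{y\in X}\sum_{i=1}^Nd^2(y,C_i). \tag{1.3}$$

**Fact 1.1** (see [4] and [3, Corollary 1.3])**.** *If $F_\lambda\ne\varnothing$ and $x\in X$, then $(Q_\lambda^nx)_{n\in\mathbb N}$ has a weak limit $x_\lambda\in F_\lambda$. If $D\neq\varnothing$, then $F_\lambda=\mathcal L=D$.*

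Bauschke and Edwards [3, Conjecture 1.6] state a conjecture of De Pierro [9] in the following form.

**Conjecture 1.2** (nearest point form)**.** *If all the sets $F_\lambda$ are nonempty, then so is $\mathcal L$, and $x_\lambda$ tends to $P_{\mathcal L}x$ as $\lambda\to0^+$, for every $x\in X$.*

We read the last limit as a weak limit. Our positive results give strong limits.

Closed linear subspaces $L_1,\dots,L_N$ with intersection $L$ are *regular* if there is $\mu>0$ such that

$$(\forall y\in L^\perp)\qquad\sum_{i=1}^Nd^2(y,L_i)\ge\mu\|y\|^2. \tag{1.4}$$

By [3, Theorem 5.4], this agrees with the definition used in [3]. The condition always holds in Euclidean space.

**Remark 1.3.** The following is known.

(i) Conjecture 1.2 holds for affine subspaces of Euclidean space, by work of Censor, Eggermont, and Gordon [5]. It holds for translates of regular subspaces of Hilbert space by [3, Theorem 6.4].

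(ii) Later work concerns the weaker assertion that $x_\lambda$ tends to *some* point of $\mathcal L$. Baillon, Combettes, and Cominetti [2] proved it under several sets of hypotheses. Cominetti, Roshchina, and Williamson [6] disproved it for three compact convex sets in $\mathbb R^3$.

(iii) Under a stability hypothesis, [2, Section 3] identifies the limit with that of a steepest descent trajectory. It is pointed out there that this limit need not be $P_{\mathcal L}x$ when the sets are not affine.

Thus Conjecture 1.2 is known to fail in general. Our aim is to find out how far the theorem of Bauschke and Edwards extends beyond subspaces, and how large the failure can be. To our knowledge, neither question has been answered.

For a nonempty closed convex set $K$, let $L_K:=\overline{\operatorname{span}}(K-K)$ be its *parallel space*. We write $\operatorname{ri}K$ for its interior relative to its closed affine hull, and $\mathcal N_K(a)$ for its normal cone at $a$.

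**Definition 1.4.** A unit vector $u$ is a *smooth normal* of $K$ at $a\in K$ if $\mathcal N_K(a)\cap L_K=\mathbb R_+u$. The set of all smooth normals of $K$ is denoted by $U_K$. A set of unit vectors is *nonacute* if $\langle u,v\rangle\le0$ for any two distinct members $u,v$. A polyhedron $K$ in Euclidean space is *nonobtuse* if $U_K$ is nonacute.

The smooth normals of a polyhedron are its outer facet normals within $L_K$. An affine subspace has none. Nonobtuse polyhedra are familiar from the theory of reflection groups [8]. Examples are boxes, orthants, and regular simplices. The nonobtuse polygons are the rectangles and the triangles without an obtuse angle.

Our results are as follows.

- In Euclidean space, *Conjecture 1.2 holds for all finite lists of translates of $K$ if and only if $K$ is a nonobtuse polyhedron* (Corollary 5.2).
- This is a special case of a criterion for families in Hilbert space, under the relative interior and regularity assumptions of the abstract (Theorem 5.1). The underlying convergence result, Theorem 4.4, contains the convergence assertions of [3, Theorem 6.4]. For two or more compact sets in Euclidean space, we also settle the case in which each set is used only once (Theorem 5.4).
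- If $D\ne\varnothing$ and $x\notin D$, then the distance from $x$ to the limit is less than $2d(x,D)$. We determine all possible limits (Theorem 6.1). The constant $2$ is optimal for the translates of any given smooth convex body in $\mathbb R^d$, $d\ge2$ (Example 6.3).

Section 2 collects the tools. Necessary conditions are derived in Section 3 and sufficient conditions in Section 4. They are combined in Section 5. Section 6 contains the extremal examples.

## 2. Notation and auxiliary results

We abbreviate

$$L_i:=L_{C_i},\qquad L:=\bigcap_iL_i,\qquad U_i:=U_{C_i}. \tag{2.1}$$

These objects do not change when the sets are translated. We also put

$$E_i:=\operatorname{Id}-P_{C_i},\quad E:=\sum_iE_i,\quad\Phi:=\tfrac12\sum_id^2(\cdot,C_i),\quad\sigma:=\sum_id(\cdot,C_i). \tag{2.2}$$

The function $\Phi$ is convex with gradient $E$, so $\mathcal L=E^{-1}(0)$. Each $E_i$ is firmly nonexpansive:

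$$\langle E_iy-E_iy',y-y'\rangle\ge\|E_iy-E_iy'\|^2. \tag{2.3}$$

The *sweep* starting at $y$ is given by $y_0:=y$ and $y_i:=y_{i-1}-\lambda E_iy_{i-1}$. Thus $y_N=Q_\lambda y$.

We say that the sets *split* along a closed subspace $Y$ if $C_i=A_i+B_i$ with $A_i\subset Y$ and $B_i\subset Y^\perp$, for every $i$. In this case $Q_\lambda$ acts separately on the two components, and $F_\lambda$ and $\mathcal L$ are the sums of their counterparts in $Y$ and $Y^\perp$.

The first two propositions are essentially contained in [2, Section 3]. We include short proofs.

**Proposition 2.1.** *For $y\in X$ and $\lambda\in\,]0,1]$,*

$$\|Q_\lambda y-y+\lambda Ey\|\le N\lambda^2\sigma(y). \tag{2.4}$$

*In particular, $\|Ey\|\le N\lambda\sigma(y)$ when $y\in F_\lambda$.*

*Proof.* Since $\operatorname{Id}-\lambda E_i$ is nonexpansive, $\|y_i-y\|\le\|y_{i-1}-y\|+\lambda d(y,C_i)$. Hence $\|y_i-y\|\le\lambda\sigma(y)$ for all $i$. Now use $Q_\lambda y-y+\lambda Ey=\lambda\sum_i(E_iy-E_iy_{i-1})$. ☐

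**Proposition 2.2.** *Let $\xi$ solve $\xi'=-E\xi$ with $\xi(0)=x$. Then:*

(i) *For each $h\ge0$, $Q_\lambda^{\lfloor h/\lambda\rfloor}x\to\xi(h)$ as $\lambda\to0^+$.*

(ii) *For each $z\in D$, $\frac{d}{dt}\|\xi(t)-z\|^2\le-4\Phi(\xi(t))$.*

(iii) *If $X$ is finite-dimensional and $D\ne\varnothing$, then $\lim_{t\to+\infty}\xi(t)$ and $\lim_{\lambda\to0^+}x_\lambda$ exist, coincide, and lie in $D$.*

*Proof.* (i): By (2.4) and the Lipschitz continuity of $E$, we have $\|Q_\lambda\xi(t)-\xi(t+\lambda)\|=O(\lambda^2)$ uniformly for $t\in[0,h]$. As $Q_\lambda$ is nonexpansive, the error after $\lfloor h/\lambda\rfloor$ steps is $O(\lambda)$.

(ii): Apply (2.3) with $y'=z$.

(iii): By (ii), $\xi$ is bounded and $\Phi\circ\xi$ is integrable. So $\xi$ has a cluster point $q\in D$, and (ii) gives $\xi(t)\to q$. Since $q\in F_\lambda$, we have $\|x_\lambda-q\|\le\|Q_\lambda^{\lfloor h/\lambda\rfloor}x-q\|$. Let $\lambda\to0^+$ and then $h\to+\infty$. ☐

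We shall also vary the sets. If their projectors converge pointwise, then the corresponding trajectories converge at each fixed time, by Gronwall's inequality.

**Proposition 2.3.** *Let $K$ be closed and convex with $\operatorname{ri}K\ne\varnothing$. Then*

$$K=\big\{y\in\overline{\operatorname{aff}}\,K:\ \langle u,y\rangle\le\sup\langle u,K\rangle\text{ for all }u\in U_K\big\}. \tag{2.5}$$

*Consequently, if $Y$ is a closed subspace of $L_K$ and $U_K\subset Y\cup Y^\perp$, then $K$ splits along $Y$.*

*Proof.* We may assume that $0\in\operatorname{ri}K$. The gauge $g$ of $K$ is then Lipschitz on $L_K$, say with constant $\ell$. Let $y\in L_K\setminus K$, so that $g(y)>1$.

A continuous convex function on a Hilbert space is Fréchet differentiable on a dense set [13, Chapter 2]. Choose a point of differentiability $y'$ with $g(y')-\ell\|y-y'\|>1$. Put $n:=\nabla g(y')$ and $a:=y'/g(y')$. By homogeneity, $\nabla g(a)=n$, so $n/\|n\|$ is a smooth normal at $a$. Moreover,

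$$\langle n,y\rangle\ge g(y')-\ell\|y-y'\|>1=\langle n,a\rangle.$$

This proves (2.5). Under the last hypothesis, each inequality in (2.5) involves only one of the two components of $y$, and $L_K=Y\oplus(L_K\cap Y^\perp)$. ☐

## 3. Necessary conditions

Conjecture 1.2 restricts the direction of the gradient $E$.

**Proposition 3.1.** *Suppose that $D\ne\varnothing$ and that Conjecture 1.2 holds for $C_1,\dots,C_N$. Then*

$$(\forall x\in X)\qquad Ex\in\overline{\operatorname{span}}\ \mathcal N_D(P_Dx). \tag{3.1}$$

*Proof.* The map $x\mapsto x_\lambda$ is nonexpansive, being a pointwise weak limit of nonexpansive maps. It takes the same value at $x$ and at each $Q_\lambda^nx$. By Proposition 2.2(i), $\|x_\lambda-(\xi(h))_\lambda\|\to0$ as $\lambda\to0^+$.

The conjecture now gives $P_D\xi(h)=P_Dx$. Hence $\xi(h)-P_Dx\in\mathcal N_D(P_Dx)$ for all $h\ge0$. Differentiate at $h=0$. ☐

**Proposition 3.2.** *Let $u$ be a smooth normal of $K$ at $a$, let $w\in L_K$ satisfy $\langle u,w\rangle>0$, and let $M$ be a closed subspace. If $(\operatorname{Id}-P_K)(a+sw)\in M$ for all small $s>0$, then $u\in M$.*

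*Proof.* Put $p_s:=P_K(a+sw)$ and $n_s:=(a+sw-p_s)/s$. Then $p_s\to a$, $\|n_s\|\le\|w\|$, and $n_s\in\mathcal N_K(p_s)\cap L_K\cap M$. Since $\langle u,p_s-a\rangle\le0$, we also have $\langle u,n_s\rangle\ge\langle u,w\rangle$. A weak sequential cluster point of $n_s$, as $s\to0^+$, is therefore a nonzero element of $\mathcal N_K(a)\cap L_K\cap M=\mathbb R_+u\cap M$. ☐

**Theorem 3.3.** *Suppose that each $\operatorname{ri}C_i$ is nonempty, and that Conjecture 1.2 holds for $C_1-a_1,\dots,C_N-a_N$ whenever $a_i\in C_i$ for all $i$. Then:*

(i) *$U_i\subset L\cup L^\perp$, for every $i$.*

(ii) *If $i\ne j$, $u\in U_i\cap L$, and $v\in U_j\cap L$, then $u=v$ or $\langle u,v\rangle\le0$.*

*Proof.* Fix points $b_k\in\operatorname{ri}C_k$. There is $\varepsilon>0$ such that $P_{C_k-b_k}x=P_{L_k}x$ for all $k$ and $\|x\|\le\varepsilon$. Thus

$$\|x\|\le\varepsilon\quad\Rightarrow\quad E_k(b_k+x)\in L_k^\perp\subset L^\perp. \tag{3.2}$$

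Given $a_k\in C_k$, put $D':=\bigcap_k(C_k-a_k)$. Then $0\in D'\subset L$, and Proposition 3.1 gives

$$x\in\mathcal N_{D'}(0)\quad\Rightarrow\quad\sum_kE_k(a_k+x)\in\overline{\operatorname{span}}\ \mathcal N_{D'}(0). \tag{3.3}$$

(i): Take any $a_i\in\operatorname{ri}C_i$, and $a_k=b_k$ for $k\ne i$. Then $D'$ is a neighbourhood of $0$ in $L$, so $\mathcal N_{D'}(0)=L^\perp$. By (3.2) and (3.3),

$$E_i(a_i+x)\in L^\perp\qquad\text{for }x\in L^\perp,\ \|x\|\le\varepsilon.$$

By continuity, this holds for every $a_i\in C_i$.

Let $u\in U_i\setminus L$, and put $w:=u-P_Lu\in L_i\cap L^\perp$. Then $\langle u,w\rangle=\|w\|^2>0$, and Proposition 3.2 gives $u\in L^\perp$.

(ii): Let $u$ be the smooth normal of $C_i$ at $a_i$. Take any $a_j\in\operatorname{ri}C_j$, and $a_k=b_k$ for $k\notin\{i,j\}$. Near $0$, the set $D'$ coincides with $(C_i-a_i)\cap L$. By (i) and Proposition 2.3, the latter set equals $P_L(C_i-a_i)$. Hence $n\in\mathcal N_{D'}(0)$ if and only if $P_Ln\in\mathcal N_{C_i}(a_i)$, that is,

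$$\mathcal N_{D'}(0)=\mathbb R_+u+L^\perp.$$

Put $M:=\mathbb Ru+L^\perp$ and apply (3.3) with $x=su$, where $0<s\le\varepsilon$. The term with $k=i$ equals $su$. The terms with $k\notin\{i,j\}$ lie in $L^\perp$. Therefore $E_j(a_j+su)\in M$, and by continuity this holds for every $a_j\in C_j$.

If $\langle u,v\rangle>0$, then Proposition 3.2 gives $v\in M\cap L=\mathbb Ru$, so $v=u$. ☐

## 4. Sufficient conditions

We treat three special situations and then reduce to them by splitting. In the first two, convergence comes from uniqueness of the least squares solution; compare [2, Theorem 2.8].

**Proposition 4.1.** *Suppose that $L_1,\dots,L_N$ are regular and $L=\{0\}$. Then $\mathcal L$ is a singleton $\{\bar y\}$, each $Q_\lambda$ is a strict contraction, and its fixed point $f_\lambda$ tends strongly to $\bar y$ as $\lambda\to0^+$.*

*Proof.* Since $P_{C_i}y-P_{C_i}y'\in L_i$, we have

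$$\|E_iy-E_iy'\|\ge d(y-y',L_i). \tag{4.1}$$

By (2.3) and (1.4), $E$ is $\mu$-strongly monotone. So $\Phi$ has a unique minimizer $\bar y$.

For the sweeps starting at $y$ and $y'$, put $\eta_i:=\|E_iy_{i-1}-E_iy'_{i-1}\|$. By (2.3),

$$\|Q_\lambda y-Q_\lambda y'\|^2\le\|y-y'\|^2-\lambda\sum_i\eta_i^2.$$

By (4.1) and the triangle inequality, $d(y-y',L_i)\le\eta_1+\dots+\eta_i$. Hence $\mu\|y-y'\|^2\le N^2\sum_i\eta_i^2$, and $Q_\lambda$ is a strict contraction.

Finally, Proposition 2.1 gives

$$\mu\|f_\lambda-\bar y\|\le\|Ef_\lambda\|\le N\lambda\big(\sigma(\bar y)+N\|f_\lambda-\bar y\|\big),$$

so $f_\lambda\to\bar y$. ☐

**Proposition 4.2.** *Suppose that $X$ is finite-dimensional and that $\|y\|\le\kappa(1+\sigma(y))$ for some $\kappa$ and all $y$. Then $\mathcal L$ and all $F_\lambda$ are nonempty. If $\mathcal L=\{\bar y\}$, then $x_\lambda\to\bar y$ for every $x$.*

*Proof.* Since $\Phi\ge\sigma^2/(2N)$, the function $\Phi$ is coercive and $\mathcal L\neq\varnothing$.

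Fix $c_i\in C_i$. For the sweep starting at $y$, put $\eta_i:=\|E_iy_{i-1}\|$. Applying (2.3) to $y_{i-1}$ and $c_i$ yields

$$\|Q_\lambda y\|^2\le\|y\|^2-\lambda\sum_i\eta_i\big(\eta_i-2\|c_i\|\big).$$

Also $\sigma(y)\le N\sum_i\eta_i$. Thus $\|Q_\lambda y\|\le\|y\|$ when $\|y\|$ is large. It follows that $Q_\lambda$ maps some closed ball into itself, and Brouwer's theorem gives $F_\lambda\ne\varnothing$.

If $\mathcal L=\{\bar y\}$, then convexity and Proposition 2.1 give

$$\frac{\sigma(x_\lambda)^2}{2N}\le\Phi(x_\lambda)\le\Phi(\bar y)+N\lambda\,\sigma(x_\lambda)\big(\kappa+\kappa\sigma(x_\lambda)+\|\bar y\|\big).$$

So $\sigma(x_\lambda)$ and $x_\lambda$ stay bounded as $\lambda\to0^+$, and $\Phi(x_\lambda)\to\Phi(\bar y)$. Hence $x_\lambda\to\bar y$. ☐

The third situation is the one in which the nearest point is selected. The comparison of positive and negative parts in the proof is a standard device for matrices with nonpositive off-diagonal entries; see [7] for the related least element theory. The same sign condition appears in the characterization of isotone projection cones by Isac and Németh [12].

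**Proposition 4.3.** *Let $U$ be nonacute. Suppose that each $C_i$ has nonempty interior and is of the form*

$$C_i=\{y:\langle u,y\rangle\le\beta_i(u)\text{ for all }u\in U\},\qquad\beta_i\colon U\to\,]-\infty,+\infty]. \tag{4.2}$$

*Then:*

(i) *At each point of $C_i$, finitely many constraints are active, and their normals generate the normal cone. The same holds for $D$, described by the bounds $\min_i\beta_i(u)$.*

(ii) *If $D\ne\varnothing$, then $Q_\lambda^nx\to P_Dx$ strongly, for all $x\in X$ and $\lambda\in\,]0,1]$.*

*Proof.* (i): Let $b\in X$ and $\delta>0$. If $S\subset U$ is finite and $\langle u,b\rangle\ge\delta$ for all $u\in S$, then

$$\delta|S|\le\|b\|\,\Big\|\sum_{u\in S}u\Big\|\le\|b\|\sqrt{|S|}.$$

So only finitely many $u\in U$ satisfy $\langle u,b\rangle\ge\delta$.

Choose $\delta$ such that each $C_i$ contains a ball of radius $3\delta$, centred at $a_i$, say. Then $\beta_i(u)\ge\langle u,a_i\rangle+3\delta$. Given $p$, apply the previous observation to each $b=p-a_i$. It shows that all but finitely many constraints hold strictly on the ball of radius $\delta$ about $p$. The assertion follows from Farkas' lemma.

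(ii): Put $p:=P_Dx$. Take $z\in p+\mathcal N_D(p)$ and let $p':=P_{C_i}z$. By (i),

$$z-p=\sum_u\alpha(u)u,\qquad z-p'=\sum_u\alpha'(u)u,$$

with finitely supported nonnegative coefficients. Here $\alpha$ is supported on constraints of $D$ active at $p$, and $\alpha'$ on constraints of $C_i$ active at $p'$. Set

$$w:=\sum_u\big(\alpha(u)-\alpha'(u)\big)^+u,\qquad w':=\sum_u\big(\alpha'(u)-\alpha(u)\big)^+u.$$

Then $w\in\mathcal N_D(p)$, $w'\in\mathcal N_{C_i}(p')$, and $p-p'=w'-w$. The two sums have disjoint supports, so $\langle w,w'\rangle\le0$. Since $p\in C_i$,

$$0\ge\langle w',p-p'\rangle=\|w'\|^2-\langle w',w\rangle\ge\|w'\|^2.$$

Hence $p'=p+w\in p+\mathcal N_D(p)$.

The closed convex set $p+\mathcal N_D(p)$ is therefore invariant under $Q_\lambda$. It contains $x$, it is finite-dimensional, and it meets $D$ only at $p$. Now apply Fact 1.1. ☐

**Theorem 4.4.** *Suppose that each $\operatorname{ri}C_i$ is nonempty, that $L_1,\dots,L_N$ are regular, and that*

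$$U_1\cup\dots\cup U_N\subset L\cup L^\perp,\qquad U:=(U_1\cup\dots\cup U_N)\cap L\ \text{ is nonacute}. \tag{4.3}$$

*Then:*

(i) *The sets $\mathcal L$ and $F_\lambda$, $\lambda\in\,]0,1]$, are either all empty or all nonempty. They are nonempty if $U$ is finite.*

(ii) *If they are nonempty and $x\in X$, then $Q_\lambda^nx\to x_\lambda$ strongly, and $x_\lambda\to P_{\mathcal L}x$ strongly as $\lambda\to0^+$.*

*Proof.* By Proposition 2.3, the sets split along $L$. Proposition 4.1 applies to the components in $L^\perp$. We may therefore assume that $X=L$ and that the sets are as in Proposition 4.3.

If $U$ is finite, then the least squares problem amounts to minimizing $\sum_i\|y-p_i\|^2$ over $y,p_1,\dots,p_N\in\operatorname{span}U$, subject to finitely many linear inequalities. A quadratic function that is bounded below on a nonempty polyhedron attains its infimum [10]. So $\mathcal L\ne\varnothing$ in this case.

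*Step 1: a further splitting.* Suppose that

$$p_i\in C_i,\qquad n_i\in\mathcal N_{C_i}(p_i),\qquad\sum_in_i=0. \tag{4.4}$$

Write $n_i=\sum_u\alpha_i(u)u$ as in Proposition 4.3(i). Let $S$ be the finite support of $\alpha:=\sum_i\alpha_i$, and put $W:=\operatorname{span}S$. Then every $n_i$ lies in $W$, and

$$\sum_{u\in S}\alpha(u)u=0. \tag{4.5}$$

Take the inner product of (4.5) with $v\in U\setminus S$. All terms are nonpositive, so all vanish, and $v\in W^\perp$. Thus the sets split along $W$.

By (4.5), we also have

$$\big(y\in W\ \text{ and }\ \langle u,y\rangle\le0\text{ for all }u\in S\big)\quad\Rightarrow\quad y=0. \tag{4.6}$$

If $W\ne\{0\}$, compactness gives $c>0$ with $\max_{u\in S}\langle u,y\rangle\ge c\|y\|$ on $W$. Each $u\in S$ has $\beta_i(u)<+\infty$ for some $i$, and the distance from $y\in W$ to the $W$-component of $C_i$ is at least $\langle u,y\rangle-\beta_i(u)$. Hence the components in $W$ satisfy the growth hypothesis of Proposition 4.2.

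*Step 2: suppose that some $F_\lambda$ is nonempty.* Consider the sweep starting at a point of $F_\lambda$. Then (4.4) holds with $p_i=P_{C_i}y_{i-1}$ and $n_i=E_iy_{i-1}$. Since $n_i\in W$, all the points $y_i$ and $p_i$ have the same component in $W^\perp$. So the components of the sets in $W^\perp$ have a common point. Together with Proposition 4.2, this gives $\mathcal L\ne\varnothing$.

*Step 3: suppose that $\bar y\in\mathcal L$.* Apply Step 1 with $p_i=P_{C_i}\bar y$ and $n_i=E_i\bar y$. Again the components in $W^\perp$ have a common point, so Proposition 4.3(ii) applies to them.

Let $y\in\mathcal L$. By (2.3),

$$0=\langle Ey-E\bar y,y-\bar y\rangle\ge\sum_i\|E_iy-E_i\bar y\|^2.$$

Hence $y-\bar y=P_{C_i}y-p_i$ for every $i$. Each $u\in S$ is normal to some $C_i$ at $p_i$, so $\langle u,y-\bar y\rangle\le0$. By (4.6), $P_Wy=P_W\bar y$.

Thus the least squares solution in $W$ is unique. Proposition 4.2 in $W$ and Proposition 4.3(ii) in $W^\perp$ show that all $F_\lambda$ are nonempty and that (ii) holds. ☐

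For closed affine subspaces, every $U_i$ is empty and (4.3) holds trivially. This recovers the strong convergence proved in [3, Theorem 6.4].

## 5. Main result

**Theorem 5.1** (characterization)**.** *Let $\mathcal K$ be a family of closed convex subsets of $X$, each with nonempty relative interior. Suppose that any finitely many of the spaces $L_K$, $K\in\mathcal K$, are regular. Then the following are equivalent.*

(i) *Conjecture 1.2 holds for every finite list of translates of members of $\mathcal K$, repetitions being allowed.*

(ii) *Conjecture 1.2 holds for every such list that consists of two sets with a common point.*

(iii) *For all $K,K'\in\mathcal K$, possibly equal, the space $M:=L_K\cap L_{K'}$ satisfies*

$$U_K\subset M\cup M^\perp,\qquad(U_K\cup U_{K'})\cap M\ \text{ is nonacute}. \tag{5.1}$$

*In this case, both limits involved in Conjecture 1.2 are strong limits.*

*Proof.* (i)⇒(ii): This is trivial.

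(ii)⇒(iii): Theorem 3.3, applied to the pair $K,K$, shows that $U_K$ is nonacute. The same holds for $U_{K'}$. Applied to the pair $K,K'$, it gives the rest of (5.1).

(iii)⇒(i): Let $C_1,\dots,C_N$ be such a list, and let $u\in U_i\setminus L$. Then $u\notin L_j$ for some $j$, so $u\in(L_i\cap L_j)^\perp\subset L^\perp$. Next, distinct vectors $u\in U_i\cap L$ and $v\in U_j\cap L$ both lie in $L_i\cap L_j$, so $\langle u,v\rangle\le0$. Thus (4.3) holds, and Theorem 4.4 applies. ☐

In Euclidean space, both hypotheses of Theorem 5.1 are automatic. Moreover, nonacute sets are then finite, because their members are at mutual distance at least $\sqrt2$. Taking $\mathcal K=\{K\}$ and using (2.5), we obtain the result in the title.

**Corollary 5.2.** *For a nonempty closed convex set $K\subset\mathbb R^d$, the following are equivalent.*

(i) *Conjecture 1.2 holds for every finite list of translates of $K$.*

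(ii) *Conjecture 1.2 holds for every pair of intersecting translates of $K$.*

(iii) *$K$ is a nonobtuse polyhedron.*

Only segments and rays can be added to the class of all affine subspaces.

**Corollary 5.3.** *Let $\mathcal K$ be a family of nonempty closed convex subsets of $\mathbb R^d$ that contains all linear subspaces. Then Theorem 5.1(i) holds if and only if each member of $\mathcal K$ is an affine subspace, a segment, or a ray.*

*Proof.* If $K\in\mathcal K$ is not affine, then it has a smooth normal $u$, by (2.5). If also $\dim L_K\ge2$, choose a line $K'\subset L_K$ through $0$ that neither contains $u$ nor is orthogonal to it. Then (5.1) fails.

Conversely, (5.1) is vacuous for two affine subspaces. If one of $K,K'$ is a segment or a ray, then $M$ is either $\{0\}$ or the parallel space of that set. In both cases (5.1) holds. ☐

For compact sets, no repetition is needed. The decomposition into simplices below is the classical one of Coxeter [8].

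**Theorem 5.4.** *Let $N\ge2$ and let $C_1,\dots,C_N\subset\mathbb R^d$ be compact. Then Conjecture 1.2 holds for $C_1+t_1,\dots,C_N+t_N$, for all $t_1,\dots,t_N$, if and only if there is an orthogonal decomposition $L=X_1\oplus\dots\oplus X_m$, with $m\geq 0$, such that*

$$C_i=S_{i1}+\dots+S_{im}+B_i\qquad(i=1,\dots,N). \tag{5.2}$$

*Here $B_i\subset L^\perp$ and, for each $k$, the sets $S_{1k},\dots,S_{Nk}$ are positively homothetic nonobtuse simplices of full dimension in $X_k$.*

*Proof.* The smooth normals of an orthogonal sum are those of its summands. So (5.2) implies (4.3), and Theorem 4.4 gives sufficiency.

Conversely, assume the conjecture for all translates. By Theorem 3.3(i), the sets split along $L$. Let $u\in U_i\cap L$ and $j\ne i$. Since $C_j$ is bounded, (2.5) provides $v\in U_j\cap L$ with $\langle u,v\rangle>0$. Theorem 3.3(ii) gives $v=u$. Hence all the sets $U_i\cap L$ equal a single set $U$. It is nonacute by Theorem 3.3(ii), and it spans $L$ by boundedness.

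Join two members of $U$ when their inner product is negative. The connected components $V_1,\dots,V_m$ of this graph span mutually orthogonal spaces $X_1,\dots,X_m$, along which the sets split. By boundedness, each $V_k$ is linearly dependent.

Let $\sum_{u\in V_k}\alpha(u)u=0$ be a nontrivial relation. The vectors $\sum\alpha(u)^+u$ and $\sum\alpha(u)^-u$ are equal and have nonpositive inner product, so both vanish. As after (4.5), the support of a nonnegative relation is orthogonal to the rest of $V_k$. By connectedness, the coefficients $\alpha(u)$ are all positive or all negative.

It follows that the relations form a one-dimensional space, spanned by a positive relation. The components of the sets $C_i$ in $X_k$ are therefore full-dimensional simplices with the same facet normals. Such simplices are positively homothetic. ☐

**Remark 5.5.** Two restrictions cannot simply be omitted.

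(i) Without repetition or boundedness, the sets need not be nonobtuse. For instance, Conjecture 1.2 holds for the pair $K,X$, whatever $K$ is. For general lists without repetition, we have only the necessary conditions of Theorem 3.3 and the sufficient conditions of Theorem 4.4.

(ii) Without relative interior, smooth normals do not decide the question. Let $K$ consist of the functions in $L^2([0,1];\mathbb R^2)$ with values in the unit disc. Its normal cones are stable under multiplication by indicator functions, so $U_K=\varnothing$ and (5.1) holds. However, constant translations and constant starting points reproduce the iteration for discs in the plane, where the conjecture fails by Corollary 5.2.

## 6. How far the limit can be from the nearest point

The construction below pairs a halfspace with a cone, as in Hundal's example [11]. The use of a high power of the polar angle to rotate a point with little loss of norm goes back to Baillon [1].

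**Theorem 6.1** (the possible limits)**.**

(i) *Suppose that $D\ne\varnothing$ and $x\notin D$, and put $p:=P_Dx$. Then every weak cluster point $q$ of $x_\lambda$, as $\lambda\to0^+$, satisfies*

$$\langle x-p,q-p\rangle\le0\qquad\text{and}\qquad\|q-p\|<\|x-p\|. \tag{6.1}$$

(ii) *Conversely, let $x,p,q\in\mathbb R^3$ satisfy (6.1). Then there are two intersecting translates of a compact convex set for which $P_{\mathcal L}x=p$ and $\lim_{\lambda\to0^+}x_\lambda=q$.*

*Proof.* (i): The first inequality holds because $q\in D$. Next, $\|x_\lambda-p\|\le\|Q_\lambda^{\lfloor1/\lambda\rfloor}x-p\|$. So Proposition 2.2(i)&(ii) gives $\|q-p\|\le\|\xi(1)-p\|<\|x-p\|$.

(ii): Write $e_\theta:=(\cos\theta,\sin\theta)$ and $e_\theta^\perp:=(-\sin\theta,\cos\theta)$. After a similarity of $\mathbb R^3=\mathbb R^2\times\mathbb R$, we have

$$p=0,\qquad x=(e_{\theta_0},0),\qquad q=(\rho e_0,0),$$

where $\frac\pi2\le\theta_0\le\pi$ and $0\le\rho<1$.

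*Step 1: the cone.* Choose an integer $k\ge3$ with $\exp(-2\pi^2/k)>\rho$. For $\tau\in[0,\pi]$, put

$$\varphi(\tau):=\varepsilon\tau^k,\qquad w(\tau):=\varphi(\tau)e_\tau+\varphi'(\tau)e_\tau^\perp,$$

with $\varepsilon>0$ so small that $\|w(\tau)\|\le1$ throughout. Define a sublinear function on $\mathbb R^2$ by

$$G(y):=\max\Big\{-\langle e_0^\perp,y\rangle,\ \max_{0\le\tau\le\pi}\langle w(\tau),y\rangle\Big\}. \tag{6.2}$$

We have

$$\frac d{d\tau}\langle w(\tau),e_\theta\rangle=\big(\varphi(\tau)+\varphi''(\tau)\big)\sin(\theta-\tau).$$

Hence, for $\theta\in[0,\pi]$ and $r\ge0$,

$$G(re_\theta)=r\varphi(\theta),\qquad w(\theta)\in\partial G(re_\theta). \tag{6.3}$$

It follows that $0\le G\le\|\cdot\|$ and that $G$ vanishes exactly on $\mathbb R_+e_0$. We first iterate with the two cones $\operatorname{epi}G$ and $H:=\mathbb R^2\times\,]-\infty,0]$.

*Step 2: an invariant region.* Let

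$$\Omega:=\{(re_\theta,\zeta):r>0,\ 0<\theta\le\pi,\ 0\le\zeta\le r\varphi(\theta)\},\qquad J:=\ln r-\frac{2\pi}k\theta.$$

We claim that both underrelaxed projectors map $\Omega$ into itself and do not decrease $J$. For $H$ this is clear, since only $\zeta$ changes, to $(1-\lambda)\zeta$.

For $\operatorname{epi}G$, fix $(re_\theta,\zeta)\in\Omega$. For $\tau\in\,]0,\theta]$, we can write $re_\theta=\bar re_\tau+\alpha w(\tau)$, where

$$\alpha=\frac{r\sin(\theta-\tau)}{\varphi'(\tau)}\ge0,\qquad\bar r=r\cos(\theta-\tau)-\alpha\varphi(\tau).$$

The quantity $\bar r\varphi(\tau)-\zeta-\alpha$ is nonnegative at $\tau=\theta$. It tends to $-\infty$ as $\tau\to0^+$, even when $\theta=\pi$, because $k\ge3$. Choose $\tau$ at which it vanishes. Then $0\le\alpha\le\bar r\varphi(\tau)$. Also $\bar r>0$, since otherwise $\alpha=0$ and $r=0$. We obtain

$$(re_\theta,\zeta)=\big(\bar re_\tau,\bar r\varphi(\tau)\big)+\alpha\big(w(\tau),-1\big).$$

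By (6.3), the first summand is the projection onto $\operatorname{epi}G$. The underrelaxed step replaces $\alpha$ by $(1-\lambda)\alpha$.

Let $r(s),\theta(s)$ be the polar coordinates of $y(s):=\bar re_\tau+sw(\tau)$, for $0\le s\le\alpha$. Then

$$\theta'(s)=\frac{\bar r\varphi'(\tau)}{r(s)^2}>0,\qquad(\ln r)'(s)=\frac{\bar r\varphi(\tau)+s\|w(\tau)\|^2}{r(s)^2}\le\frac{2\bar r\varphi(\tau)}{r(s)^2}\le\frac{2\pi}k\theta'(s).$$

So decreasing $s$ keeps the angle in $[\tau,\theta]$ and does not decrease $J$. The new height lies between $\zeta$ and $\bar r\varphi(\tau)$, and

$$\bar r\varphi(\tau)\le\langle w(\tau),y(s)\rangle\le G(y(s)).$$

This proves the claim. Since $x\in\Omega$, we conclude that

$$(\forall\lambda\in\,]0,1])\qquad\|x_\lambda\|\ge\exp(-2\pi^2/k)>\rho. \tag{6.4}$$

*Step 3: adjusting the limit.* For $\nu\in[0,1]$, put $G_\nu:=(1-\nu)\,d(\cdot,\mathbb R_+e_0)+\nu G$. The cones $\operatorname{epi}G_\nu$ and $H$ intersect in the ray $\mathbb R_+(e_0,0)$. Let $\xi_\nu$ be their trajectory from $x$. By Proposition 2.2(iii), both $\xi_\nu(t)$ and $x_\lambda$ tend to a point $\varrho(\nu)(e_0,0)$.

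The norm of $\xi_\nu(t)$ is nonincreasing. Its first coordinate is nondecreasing, because both cones contain $(e_0,0)$. Therefore

$$\varrho(\nu)=\inf_{t\ge0}\|\xi_\nu(t)\|=\sup_{t\ge0}\langle\xi_\nu(t),(e_0,0)\rangle. \tag{6.5}$$

Since $|G_\nu-G_{\nu'}|\le|\nu-\nu'|\,\|\cdot\|$, the projectors onto $\operatorname{epi}G_\nu$ depend pointwise continuously on $\nu$. So does $\xi_\nu(t)$, for each $t$. By (6.5), $\varrho$ is both upper and lower semicontinuous.

By (6.4), $\varrho(1)>\rho$. For $\nu=0$ and $0\le\zeta\le r$, the projection of $(re_{\theta_0},\zeta)$ onto $\operatorname{epi}G_0$ is $\frac12(r+\zeta)(e_{\theta_0},1)$, because $\theta_0\ge\pi/2$. The iterates thus remain in $\{(re_{\theta_0},\zeta):0\le\zeta\le r\}$, and $\varrho(0)=0$. Hence $\varrho(\nu)=\rho$ for some $\nu$.

*Step 4: passing to translates.* With this $\nu$, put

$$K:=\{(y,\zeta):\|y\|\le2,\ G_\nu(y)\le\zeta\le4\},\qquad C_1:=K,\qquad C_2:=K-(0,0,4).$$

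Then $C_1\subset\operatorname{epi}G_\nu$ and $C_2\subset H$, with equality inside the closed unit ball. The projectors onto the two cones map this ball into itself. They therefore agree on it with $P_{C_1}$ and $P_{C_2}$, and $x_\lambda\to q$.

Finally, $C_1\cap C_2$ is the segment from $0$ to $(2e_0,0)$. Its point nearest to $x$ is $0=p$. ☐

**Remark 6.2.** Theorem 6.1(i) implies $\|x-q\|<2d(x,D)$. There is no corresponding bound in terms of $d(x,\mathcal L)$ when $D=\varnothing$. In the example of [6], $x_\lambda$ does not depend on $x$, while $\mathcal L$ is a nondegenerate segment.

The set in Theorem 6.1(ii) was designed for the purpose. If many translates are allowed, any smooth body gives the worst constant.

**Example 6.3** (smooth bodies)**.** Let $K\subset\mathbb R^d$, $d\ge2$, be a compact convex set with nonempty interior and a unique supporting hyperplane at each boundary point. A Euclidean ball is an example. For every $c<2$, there are a finite list of translates of $K$ with $D\ne\varnothing$ and a point $x\notin D$ such that

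$$\Big\|x-\lim_{\lambda\to0^+}x_\lambda\Big\|>c\,d(x,D).$$

*Proof.* We begin with halfspaces, regarding $e_\theta$ and $e_\theta^\perp$ as vectors in a fixed plane of $\mathbb R^d$. Let $m\ge7$, $\delta:=\pi/m$, and let $b\ge1+1/\sin^2\delta$ be an integer. For $j=0,\dots,m-1$, list the halfspace

$$H_j:=\{y:\langle e_{j\delta}^\perp,y\rangle\le0\}$$

exactly $b^j$ times. The intersection $D_\infty$ has nonempty interior and meets the plane in the sector $-\delta\le\theta\le0$. Its point nearest to $x:=e_\pi$ is $0$.

The trajectory from $x$ stays in the plane. Write it as $re_\theta$. While $0<\theta\le\pi$, let $l$ be the largest index with $l\delta<\theta$, and put $\psi_j:=\theta-j\delta$. Then

$$(\ln r)'=-\sum_{j\le l}b^j\sin^2\psi_j,\qquad\theta'=-\sum_{j\le l}b^j\sin\psi_j\cos\psi_j.$$

Hence

$$\cos(3\delta)\,\big(\ln r-\theta\tan3\delta\big)'=\sum_{j\le l}b^j\sin\psi_j\,\sin(3\delta-\psi_j). \tag{6.6}$$

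The term $j=l$ is nonnegative. If $l\ge1$, then the term $j=l-1$ is at least $b^{l-1}\sin^2\delta$, and the earlier terms sum to at least $-b^{l-1}/(b-1)$. So (6.6) is nonnegative.

Since $r$ decreases, so does $\theta$, and $r\ge\exp(-\pi\tan3\delta)$ throughout. The trajectory therefore tends to a point $q\in\mathbb R_+e_0$ with

$$\|x-q\|\ge1+\exp(-\pi\tan3\delta).$$

Fix $m$ so large that $\|x-q\|>c+3\eta$ for some $\eta>0$.

Now let $a_j\in K$ maximize $\langle e_{j\delta}^\perp,\cdot\rangle$, and replace $H_j$ by $s(K-a_j)$. As $s\to+\infty$, these sets increase. By smoothness, their union is dense in $H_j$, and so it contains the interior of $H_j$. The projectors thus converge pointwise to $P_{H_j}$. The new intersection contains $0$ and lies in $D_\infty$, so its distance from $x$ is $1$.

Choose $z\in\operatorname{int}D_\infty$ with $\|z-q\|<\eta$, and a time $h$ at which the halfspace trajectory is at distance less than $\eta$ from $q$. For large $s$, the point $z$ lies in all the new sets, and the new trajectory is within $2\eta$ of $z$ at time $h$. By Proposition 2.2(ii)&(iii), the new limit of $x_\lambda$ is within $3\eta$ of $q$. Its distance from $x$ therefore exceeds $c$. Scaling by $1/s$ turns the sets into translates of $K$. ☐
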